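# Efficient validation in semiparametric linear regression with unmodelled censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how to choose, from $n$ right-censored validation observations, the fit with least model error among $M\le n$ fits of the semiparametric linear model. Censoring is conditionally independent given the covariates but is not modelled. Follow-up may be bounded, and the dimension is unrestricted. Our rule compares two fits by following a Gehan statistic through the ordered residuals until it first becomes significant.

Suppose that the fitting errors are sub-Gaussian with bounded variances, that the regression error has a bounded density which is increasing and log-Lipschitz in its left tail, and that the residual censoring times do not drift to $-\infty$. Let $R$ be the smallest model error, and let $nR$ dominate $\log M+\log\log n$. Then the ratio of the selected model error to $R$ tends to one if either $R\to0$ or the covariates are normal. Normal regression errors are covered when $R\log^2n\to0$. For bounded fitting errors and exponential left tails, the rule attains the minimax regret up to an absolute constant whenever that regret is small relative to $R$. It does so under every upper bound on early censoring, without knowing the bound.

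KEY WORDS: Accelerated failure time model; Cross-validation; Gehan statistic; Minimax regret; Model error; Oracle inequality.

## 1 Introduction

A variable selection procedure returns a list of fits, one for each value of a smoothing parameter, and the analyst must choose among them. We study this choice in the model

$$Y=\beta_0^TX+\epsilon, \tag{1}$$

where $X$ has dimension $d$, and $\epsilon$ has an unknown distribution function $F$ and absorbs the intercept. One observes $X$, $Z=\min(Y,C)$ and $\Delta=I(Y\le C)$. We assume that $\epsilon$ is independent of $(X,C)$, while $C$ may depend on $X$ in any way. When $Y$ is a log failure time, (1) is the accelerated failure time model.

The *model error* of a coefficient vector $b$ is

$$\mathrm{ME}(b)=(b-\beta_0)^T\mathrm{cov}(X)(b-\beta_0).$$

Let $b_1,\ldots,b_M$ be candidates, and put $R_j=\mathrm{ME}(b_j)$ and $R=\min_jR_j$. A rule that selects $\hat\jmath$ from a validation sample has *regret* $R_{\hat\jmath}-R$. It is *efficient* if $R_{\hat\jmath}/R\to1$ in probability. Without censoring, efficiency is a classical property of least squares cross-validation (Li, 1987).

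Johnson (2008) introduced penalized rank and Buckley–James estimators for (1), with model error as the target, and tuned them by a generalized cross-validation statistic based on the Gehan loss. He pointed out that substitutes for the residual sum of squares run into the intercept or the tails of the error and censoring distributions. He left open both the choice of criterion and the determination of the optimal smoothing parameter.

The criteria now available are of two kinds. Those of the first kind recover the uncensored risk by inverse probability weighting (Keleş, van der Laan and Dudoit, 2004; Ausset, Clémençon and Portier, 2022). They need a consistent estimate of the law of $C$ given $X$. They also need a positive probability of complete follow-up, which fails when a study ends before the longest failure times.

Criteria of the second kind score the observed data directly. Examples are the Gehan loss (Johnson, 2008; Suder and Molstad, 2022), the partial likelihood (Underwood et al., 2025) and the observed-data Brier score (Munch and Gerds, 2024). The last two papers prove oracle inequalities. Such criteria need no censoring weights, but they discount subjects with short follow-up, so their minimizers need not minimize model error. Section 4 shows that the Gehan loss can miss by any given factor.

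In this paper we show that efficient selection requires neither a censoring model nor complete follow-up. We know of no earlier rule with this property in unrestricted dimension.

Theorem 1 is a finite-sample oracle inequality, valid under a condition on the left tail of $F$ and a moment condition on the candidates. Theorem 2 deduces efficiency when, in addition, $C-\beta_0^TX$ does not drift to $-\infty$, $nR$ dominates $\log M+\log\log n$, and either $R\to0$ or $X$ is normal. The last case allows every candidate to be inconsistent, as is typical when $d$ is proportional to the sample size.

Theorem 3 finds the price of censoring for bounded fitting errors and exponential left tails. For instance, suppose that the probability of censoring before an early residual time is at most of the order of the probability of failure by then. If $R$ and $\log n/(nR)$ are small, the minimax regret at confidence level $1-2/n$ is of order

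$$R^{2/3}(\log n/n)^{1/3}+R^{3/2},$$

and our rule attains it.

The rule uses the fact that almost nobody has been censored at the start of the residual time scale. Early failures therefore compare two fits with nearly equal weight on all covariate values, whereas later failures are more numerous but give a distorted comparison. Stopping at the first significant evidence balances the two effects.

Several ingredients are borrowed. Identification from the earliest failures goes back to Heckman and Honoré (1989), and rank statistics were monitored over time by Gill (1980). The stopping rule is in the spirit of Lepski (1990). For selection by pairwise tests, see Birgé (2006) and Lugosi and Mendelson (2020). Normal covariates play the role that they have in Li and Duan (1989). The lower bound hides heterogeneity in many cells, as in Robins and Ritov (1997).

Section 2 defines the rule and Section 3 states its properties. Section 4 gives the example, and the proofs are in the appendices.

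## 2 Methods

Let $\{(Z_i,\Delta_i,X_i),\ i=1,\ldots,n\}$ be independent validation observations from (1). The candidates are regarded as fixed, and $2\le M\le n$. Choose an error probability $\alpha\in[1/n,1/2]$ and put

$$\ell=\log\big(M^2\lceil\log_2n\rceil/\alpha\big).$$

### 2.1 The Gehan process of two candidates

For candidates $j$ and $k$, form the residuals from their midpoint and the differences of their predictions,

$$e_i=Z_i-\tfrac12(b_j+b_k)^TX_i,\qquad v_i=(b_j-b_k)^TX_i .$$

Let $H_i=n^{-1}\sum_{l=1}^n(v_l-v_i)I(e_l\ge e_i)$, and define

$$U(t)=\sum_{i=1}^n\Delta_iI(e_i\le t)H_i,\qquad Q(t)=\sum_{i=1}^n\Delta_iI(e_i\le t)H_i^2. \tag{2}$$

Up to sign, $U(\infty)$ is the Gehan estimating function at the midpoint, in the direction $b_j-b_k$. Positive values favour $j$.

### 2.2 The first-crossing rule

Let $w=\max_iv_i-\min_iv_i$, and define the boundary

$$\Gamma(t)=3\big[\{\ell Q(t)\}^{1/2}+\ell w\big]. \tag{3}$$

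1. For each pair $j<k$, find the first $t$ at which $|U(t)|>\Gamma(t)$, taking $t=\infty$ if there is none.
2. Say that $j$ *beats* $k$ if $U(t)\ge0$ at that time, and that $k$ beats $j$ otherwise.
3. Let $\hat\jmath$ be any candidate with the largest number of wins.

Each comparison requires one sort. The only input besides the data and the candidates is $\alpha$.

### 2.3 Selection of λ

To tune a penalized estimator, compute it on a training sample for $\lambda_1,\ldots,\lambda_M$ and apply the rule to an independent validation sample. The results below hold conditionally on the training sample. They do not depend on how the candidates were obtained, so LASSO, SCAD, hard thresholding and forward selection fits may be compared in one list.

## 3 Asymptotic Results

### 3.1 Oracle inequality and efficiency

Write $\|h\|_p=(E|h|^p)^{1/p}$ and $\|h\|=\|h\|_2$. The *fitting error* of candidate $j$ is $u_j=(\beta_0-b_j)^T(X-EX)$, so that $R_j=\|u_j\|^2$. Let $\mathcal H_{jk}$ be the linear span of $u_j$ and $u_k$. We use two conditions.

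**V1.** The error has a density $f$. For some $\kappa>0$ and some $t_0$ with $F(t_0)\le1/2$, $f$ is positive and nondecreasing on $(-\infty,t_0]$, and

$$|f(t+x)-f(t)|\le(e^{\kappa|x|}-1)f(t)\qquad(t\le t_0,\ x\in\mathbb R).$$

**V2.** $R_j\le B^2$ for all $j$. Moreover, one of the following holds for all pairs $j,k$ and all $h\in\mathcal H_{jk}$ with $\|h\|=1$:

(a) $E\exp(h^2/K^2)\le2$; or (b) $|h|\le K$ almost surely.

*Remark 1.* Condition V1 holds for every bounded density that is increasing and has a Lipschitz logarithm on some left half-line (Appendix 1). This covers Weibull, gamma and log-logistic failure times, and Laplace and Student errors. Condition V2(a) holds with $K=2$ for normal covariates with any covariance matrix.

Censoring enters the results only through the marginal distribution function

$$\pi(t)=\mathrm{pr}(C-\beta_0^TX\le t).$$

Under V2(a), fix any $q\in(0,1)$ and put

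$$\pi^*(t)=\inf_{x\ge0}\{\pi(t+KBx)+e^{-x^2}\}^q,\qquad L=\log n .$$

Under V2(b), put $\pi^*(t)=\pi(t+KB)$ and $L=1$.

Let $\nu$ be the supremum of $\|E(h'\mid h)\|$ over orthonormal pairs $h,h'$ in a common space $\mathcal H_{jk}$, with $\nu=0$ if there is no such pair. Always $\nu\le1$, and $\nu=0$ for normal or other elliptical covariates. Finally, put

$$\zeta(t)=\frac{\ell F(t)}{nf(t)^2}.$$

**Theorem 1.** *Assume V1 and V2. There are positive constants $c_0,c_1,n_0$, depending only on $K$, $\kappa B$ and $q$, with the following property. Let $n\ge n_0$, and let $\tau\le t_0$ satisfy $\pi^*(\tau)\le c_0$ and $nF(\tau)\ge L\ell$. Then, with probability at least $1-2\alpha$,*

$$R_{\hat\jmath}-R\le c_1\Big[\{\pi^*(\tau)+\nu\kappa R^{1/2}+n^{-1/3}\}R+\{R\zeta(\tau)\}^{1/2}+\zeta(\tau)\Big]. \tag{4}$$

The rule does not involve $\tau$, so (4) may be used with the best admissible value. The term $\pi^*(\tau)$ measures the distortion caused by censoring before $\tau$, and $\zeta(\tau)$ measures the noise in the failures observed by then.

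**Theorem 2.** *Consider a sequence of problems indexed by $n$, in which $F$ is fixed and everything else, including $d$, may vary. Take $\alpha=1/\log n$. Assume V2(a) with fixed $K$ and $B$, and suppose that*

$$\lim_{t\to-\infty}\limsup_{n\to\infty}\pi(t)=0,\qquad \frac{nR}{\log M+\log\log n}\to\infty. \tag{5}$$

*Then $R_{\hat\jmath}/R\to1$ in probability in each of the following cases:*

*(i) V1 holds and $R\to0$;*

*(ii) V1 holds and $X$ is normal, or more generally $\nu\to0$;*

*(iii) $F$ is normal and $R\log^2n\to0$.*

*Remark 2.* The first part of (5) holds whenever $C$ is bounded below in probability and $\beta_0^TX$ is bounded in probability. It permits any censoring fraction below one and a fixed end of study. In particular, $E(\epsilon)$ and the prediction error need not be identifiable.

*Remark 3.* The proofs do not use linearity, except to obtain $\nu=0$ from normal covariates. Theorems 1 and 2 hold for $Y=\mu(X)+\epsilon$ and arbitrary fitted functions $m_j$. In that case $u_j$ is the centred version of $\mu(X)-m_j(X)$.

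### 3.2 Minimax regret

Let $0<\bar R\le1/10$, and let $\bar\pi:(-\infty,-2]\to[0,1]$ be any nondecreasing function. Let $\mathcal P(\bar\pi,\bar R)$ consist of all problems with $M$ candidates, in any dimension, such that:

- V1 holds with $\kappa=1$ and $t_0=-2$, and $f(t)^2/F(t)\ge e^t/4$ for $t\le-2$;
- V2(b) holds with $K=2$ and $B=1$, and $R\le\bar R$;
- $\pi(t)\le\bar\pi(t)$ for $t\le-2$.

The standard extreme value, logistic and Laplace laws satisfy the first requirement. Censoring after residual time $-2$ is unrestricted. Define

$$\Psi(\ell)=\bar R^{1/2}+\inf_{t\le-2}\max\left\{\bar\pi(t),\ \Big(\frac{\ell}{n\bar Re^t}\Big)^{1/2}\right\}. \tag{6}$$

**Theorem 3.** *(i) There are absolute constants $c,c',n_0>0$ such that, if $n\ge n_0$ and $\Psi(\ell)\le c$, then every problem in $\mathcal P(\bar\pi,\bar R)$ satisfies*

$$\mathrm{pr}\{R_{\hat\jmath}-R>c'\bar R\,\Psi(\ell)\}\le2\alpha .$$

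*(ii) Let $\ell\ge1$ be any number. Let $\tilde\jmath$ be any selection rule, which may be randomized and may know $F$, the law of $X$, $\bar\pi$ and $\bar R$. There is a problem in $\mathcal P(\bar\pi,\bar R)$, with $d=4n^2$ and $R\ge\bar R/2$, for which*

$$\mathrm{pr}\big[R_{\tilde\jmath}-R\ge\bar R\min\{\Psi(\ell),1\}/32\big]\ge e^{-\ell/8}/8 .$$

For $\alpha=1/n$ we have $\ell\le4\log n$, so $e^{-\ell/8}/8>2\alpha$ once $n>256$. Thus, in the range of part (i), the minimax regret at confidence level $1-2/n$ is of exact order $\bar R\Psi(\ell)$. One rule attains it for all such $\bar\pi$ and $\bar R$.

*Remark 4.* Take $\bar\pi(t)=e^{at}$ with $a>0$. When $\bar R$ and $\log n/(n\bar R)$ are small, the minimax regret is of order

$$\bar R\Big(\frac{\log n}{n\bar R}\Big)^{a/(2a+1)}+\bar R^{3/2}.$$

The exponent is familiar from tail estimation (Hall and Welsh, 1984). The case $a=1$, quoted in Section 1, arises when the censoring time on the original scale has a bounded conditional density. The choice $\bar\pi=0$ describes a guaranteed initial period of follow-up. The first term is then $(\bar R\log n/n)^{1/2}$, the usual order for uncensored validation.

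*Remark 5.* Part (ii) with $\ell=1$ shows that the hypotheses of Theorem 2(i) are close to necessary. No rule is uniformly efficient if $\bar\pi$ is a positive constant or if $n\bar R$ stays bounded. For general designs, none is uniformly efficient if $\bar R$ stays away from zero. Hence Theorem 2(ii) needs some restriction on the design.

## 4 Example

With $e_i(b)=Z_i-b^TX_i$, the Gehan loss of the validation sample is

$$L_G(b)=n^{-1}\sum_{i=1}^n\sum_{l=1}^n\Delta_i\max\{e_l(b)-e_i(b),0\}.$$

Fix $N>1$. Let $\beta_0=0$, let $\epsilon$ be standard Laplace, and let $X$ be uniform on the four points $(\pm1,0)$ and $(0,\pm1)$. Put $C=0$ at the first two points and $C=-\log(9N)$ at the other two. With $r=n^{-1/4}$, take $b_1=(r,0)^T$ and $b_2=(0,N^{1/2}r)^T$, so that $R_2/R_1=N$.

**Proposition 1.** *In this example, with probability tending to one, $L_G(b_2)<L_G(b_1)$, while the first-crossing rule selects $b_1$.*

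The Gehan loss overlooks the error of $b_2$ because that error falls on the subjects with short follow-up.

## 5 Remarks

Under the conditions of Theorem 2, the best smoothing parameter on a grid can be matched without estimating the intercept, the right tail of $F$ or the censoring law. These are the obstacles identified by Johnson (2008).

The results have limits. They concern fits from a training sample, not refits on all the data, and they concern model error rather than recovery of the true set of variables. Errors that are bounded below are not covered. Sharpness is proved for the class in Section 3.2, and the lower bound uses a dense coefficient vector in high dimension. Smaller regret may be possible under sparsity or under further assumptions on the censoring. Finally, the constants in (3) were chosen for the proof, and we have not studied their small-sample performance.

## Appendix 1

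### Regularity conditions and standard inequalities

Write $S=1-F$ and $\Lambda=-\log S$. For $s\le t\le t_0$ and real $x$, V1 gives

$$\begin{gathered}f(s+x)\le e^{\kappa|x|}f(s)\le e^{\kappa|x|}f(t),\qquad |F(s+x)-F(s)|\le|x|e^{\kappa|x|}f(t),\\ F(t+x)-F(s+x)\le e^{\kappa|x|}\{F(t)-F(s)\},\end{gathered} \tag{A.1}$$

where $s=-\infty$ is allowed in the last inequality. Applying V1 at $t-x$ gives $f(t-x)\ge e^{-\kappa x}f(t)$ for $x\ge0$. Integration then gives $f(t)\le\kappa F(t)$.

To verify Remark 1, suppose that $f$ is bounded, and that on $(-\infty,t_1]$ it is increasing with a $\kappa_0$-Lipschitz logarithm. Choose $t_0\le t_1-1$ with $F(t_0)\le1/2$, and let $t\le t_0$. If $t+x\le t_1$, the inequality in V1 holds for every $\kappa\ge\kappa_0$. Otherwise $x\ge1$ and

$$0\le f(t+x)/f(t)\le e^{\kappa_0x}\sup f/f(t_1),$$

so the inequality holds for large enough $\kappa$.

Below, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$, $\kappa B$ and $q$. Under either form of V2, for each fixed $p$ and each $h\in\mathcal H_{jk}$,

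$$\|h\|_p\lesssim\|h\|,\qquad\text{and}\qquad\|e^{\kappa|h|}\|_p\lesssim1\ \text{ if }\|h\|\le B. \tag{A.2}$$

We use four standard facts.

**F1.** A nonnegative local martingale started at one ever exceeds $e^x$ with probability at most $e^{-x}$ (Ville's inequality).

**F2.** For $p\ge2$, a sample mean or a second-order U-statistic with kernel $a$ differs from its expectation by at most $c_pn^{-1/2}\|a\|_p$ in $L_p$. This follows from the Marcinkiewicz–Zygmund inequality and Hoeffding's (1963) representation of a U-statistic as an average of sample means.

**F3.** A sum of independent variables in $[0,b]$, with total mean $m$, exceeds $2m+2bx$ with probability at most $e^{-x}$ (Bernstein's inequality).

**F4.** For probability measures, $\int\min(dP,dP')\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$ and $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Section 2.4).

## Appendix 2

### Proof of Theorem 1

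Fix a pair with $G=R_k-R_j>0$. Interchanging $j$ and $k$ only changes the sign of $U$, so their numerical order is immaterial. Put

$$v=u_k-u_j,\qquad\delta=(u_j+u_k)/2,\qquad D=\|v\|,\qquad\rho=\|\delta\|.$$

Then $G=2E(v\delta)$, $0<D\le2R_k^{1/2}$ and $0<\rho\le R_k^{1/2}\le B$.

Adding a constant to every $v_i$ does not change (2) or (3). Adding a constant to every $e_i$ only shifts the time axis. We may therefore take $v_i$ and $\delta_i$ to be the values of $v$ and $\delta$ for subject $i$, and

$$e_i=\min(\epsilon_i+\delta_i,\tilde C_i),\qquad\tilde C_i=C_i-\beta_0^TX_i+\delta_i .$$

Write $\xi_i=|\delta_i|e^{\kappa|\delta_i|}$, and define

$$\phi(c;x,y)=\int_{-\infty}^c\{f(s-y)S(s-x)-f(s-x)S(s-y)\}\,ds .$$

Conditioning on the covariates and censoring times, and using the symmetry between subjects, we obtain

$$EU(t)=(n-1)\theta(t),\qquad\theta(t)=E\{v_1\phi(t\wedge\tilde C_1\wedge\tilde C_2;\delta_1,\delta_2)\}. \tag{A.3}$$

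**Lemma 1.** *There are $c_2,c_3>0$, depending only on $K$, $\kappa B$ and $q$, such that for $t\le t_0$,*

$$\theta(t)\ge f(t)\big[c_2G-c_3\{\pi^*(t)+\nu\kappa R_j^{1/2}\}R_k\big].$$

*Proof.* The sum of the two products in the definition of $\phi$ integrates to $1-S(c-x)S(c-y)$. Hence

$$\phi(c;x,y)=2\int_{-\infty}^cf(s-y)S(s-x)\,ds-1+S(c-x)S(c-y).$$

Since $\phi(c;y,y)=0$, it follows that $\phi(c;x,y)=\int_y^x\psi(c;z,y)\,dz$, where

$$\psi(c;x,y)=f(c-x)S(c-y)+2\int_{-\infty}^cf(s-x)f(s-y)\,ds. \tag{A.4}$$

For $c\le t\le t_0$, V1 and (A.1) give

$$0\le\psi(c;x,y)\le2e^{\kappa|x|}f(t),\qquad|\psi(t;x,y)-\psi(t;0,y)|\le2\kappa|x|e^{\kappa|x|}f(t). \tag{A.5}$$

Also $\psi(t;x,y)\ge\frac12e^{-\kappa x}f(t)$ for $x,y\ge0$.

We first remove the censoring. Let $\chi(x)=E\phi(t;x,\delta_2)$ and $\theta_0(t)=E\{v\chi(\delta)\}$. By (A.5), $|\phi(c;\delta_1,\delta_2)|\le2f(t)(\xi_1+\xi_2)$ for $c\le t$. Therefore

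$$|\theta(t)-\theta_0(t)|\le4f(t)E\{|v_1|(\xi_1+\xi_2)I(\tilde C_1\wedge\tilde C_2<t)\}\lesssim f(t)D\rho\,\pi^*(t). \tag{A.6}$$

Under V2(b), the last step uses boundedness and $\mathrm{pr}(\tilde C_1<t)\le\pi(t+KB)$. Under V2(a), it uses Hölder's inequality, (A.2) and the bound $\mathrm{pr}(\tilde C_1<t)\le\pi(t+KBx)+2e^{-x^2}$.

Next write $v=G\delta/(2\rho^2)+v^\perp$, where $v^\perp$ is centred and orthogonal to $\delta$. Since $v-2\delta=-2u_j$, we have $\|v^\perp\|\le2R_j^{1/2}$. By (A.5), $\chi(x)$ differs from an affine function by at most $\kappa x^2e^{\kappa|x|}f(t)$. Thus

$$|E\{v^\perp\chi(\delta)\}|\le\|E(v^\perp\mid\delta)\|\,\kappa f(t)\,\|\delta^2e^{\kappa|\delta|}\|\lesssim\nu\kappa R_j^{1/2}\rho^2f(t). \tag{A.7}$$

Finally, $\chi$ is nondecreasing and $E\delta=0$. The lower bound on $\psi$ gives

$$E\{\delta\chi(\delta)\}=E[\delta\{\chi(\delta)-\chi(0)\}]\ge\tfrac12f(t)\,\mathrm{pr}(\delta\ge0)\,E(\delta_+^2e^{-\kappa\delta_+}).$$

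By Hölder's inequality, $E\delta_+=\frac12E|\delta|\ge\rho^3/(2\|\delta\|_4^2)\gtrsim\rho$. By the Cauchy–Schwarz inequality,

$$\mathrm{pr}(\delta\ge0)\ge\frac{(E\delta_+)^2}{\rho^2}\gtrsim1,\qquad E(\delta_+^2e^{-\kappa\delta_+})\ge\frac{(E\delta_+)^2}{Ee^{\kappa\delta_+}}\gtrsim\rho^2 .$$

So $E\{\delta\chi(\delta)\}\gtrsim f(t)\rho^2$. Together with (A.6) and (A.7), this proves the lemma. ∎

Write $\zeta=\zeta(\tau)$ and $\eta_j=\pi^*(\tau)+\nu\kappa R_j^{1/2}+n^{-1/3}$.

**Lemma 2.** *Assume the conditions of Theorem 1, with V2 required only for the pair $j,k$. Outside an event of probability at most $4\alpha/M^2$, if $k$ beats $j$ then*

$$R_k-R_j\lesssim\eta_jR_j+(R_j\zeta)^{1/2}+\zeta. \tag{A.8}$$

*Proof. Step 1: the boundary controls the martingale part.* Consider the filtration that contains all $(X_i,C_i)$ at time $-\infty$ and is then generated by the processes $\Delta_iI(e_i\le t)$. These have continuous compensators $\Lambda(t\wedge e_i-\delta_i)$ (Fleming and Harrington, 1991, Ch. 1) and almost surely no common jumps. The integrand in $U$, namely $n^{-1}\sum_l(v_l-v_i)I(e_l\ge t)$, is predictable and bounded by $w$.

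Put $s_{il}=t\wedge e_i\wedge e_l$. The compensator of $U$ is

$$A(t)=n^{-1}\sum_{i,l}(v_l-v_i)\Lambda(s_{il}-\delta_i)=n^{-1}\sum_{i<l}a_{il}(t),$$

where

$$a_{il}(t)=(v_i-v_l)\{\Lambda(s_{il}-\delta_l)-\Lambda(s_{il}-\delta_i)\}. \tag{A.9}$$

In particular, $EA(t)=(n-1)\theta(t)$.

If $w=0$, then $U=A=0$ and (A.10) below is trivial. Otherwise, for $|\gamma|\le1/(2w)$, the stochastic exponential of $\gamma(U-A)$ is the positive local martingale

$$e^{-\gamma A(t)}\prod_{i:\,\Delta_i=1,\ e_i\le t}(1+\gamma H_i).$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it is at least $\exp[\gamma\{U(t)-A(t)\}-\gamma^2Q(t)]$. Apply F1 to $\gamma=\pm2^{-m}/w$ for $m=1,\ldots,\lceil\log_2n\rceil$. Except with probability $2\alpha/M^2$, we get $|U-A|\le\ell/\gamma+\gamma Q$ at all times and for all positive $\gamma$ on this grid.

The best unrestricted value is $\gamma^*=(\ell/Q)^{1/2}$, which is at least $1/(wn^{1/2})$. Use a grid point in $[\gamma^*,2\gamma^*]$ if $\gamma^*\le1/(2w)$, and use $1/(2w)$ otherwise. This gives

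$$|U(t)-A(t)|\le\tfrac52\{\ell Q(t)\}^{1/2}+2\ell w\le\Gamma(t)-w\quad\text{for all }t. \tag{A.10}$$

*Step 2: the compensator is close to its mean.* Let $t\le t_0$. The variables $E_i=\Lambda(\epsilon_i)$ are standard exponential.

If $f(t)(\xi_i+\xi_l)\le1/4$, then by (A.1) the values of $F$ at both arguments in (A.9) are at most $3/4$. The difference of cumulative hazards is then at most $4f(t)(\xi_i+\xi_l)$ in absolute value. In every case it is at most $E_i+E_l$, because $s_{il}-\delta_i\le\epsilon_i$ and $s_{il}-\delta_l\le\epsilon_l$. Consequently

$$|a_{il}(t)|\le4f(t)|v_i-v_l|(\xi_i+\xi_l)(1+E_i+E_l),$$

and $\|a_{12}(t)\|_{66}\lesssim f(t)D\rho$. By F2 and Markov's inequality, for each such $t$,

$$|A(t)-(n-1)\theta(t)|\le n^{2/3}f(t)D\rho \tag{A.11}$$

except with probability $O(n^{-11})$.

Choose a grid of at most $n^7$ points from $-\infty$ to $\tau$, with increments of $F$ at most $n^{-7}$. Except with probability $O(n^{-4})$, (A.11) holds at all finite grid points, and $S(\epsilon_i)\ge n^{-5}$ and $e^{\kappa|\delta_i|}\le n$ for all $i$. On this event, (A.1) shows that each $\Lambda(s_{il}-\delta_i)$ increases by at most $n^5\cdot n\cdot n^{-7}=1/n$ over a grid interval. Hence $A$ varies by at most $w$ over a grid interval.

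*Step 3: the size of the boundary.* Except with probability $O(n^{-4})$, we have $\max_iv_i^2\lesssim LD^2$ by V2, and $n^{-1}\sum_iv_i^2\le2D^2$ by F2. On this event,

$$Q(\tau)\le\sum_iI(\epsilon_i+\delta_i\le\tau)(2v_i^2+4D^2).$$

By (A.1) and (A.2), each summand has mean $\lesssim D^2F(\tau)$. Truncate $v_i^2$ at the bound just given and apply F3. Since $nF(\tau)\ge L\ell$, we obtain $Q(\tau)\lesssim D^2nF(\tau)$, except with additional probability $e^{-\ell}$. Also $\ell w\lesssim D\ell L^{1/2}\le D\{\ell nF(\tau)\}^{1/2}$. Therefore

$$\Gamma(\tau)\lesssim D\{\ell nF(\tau)\}^{1/2}\lesssim nf(\tau)(R_k\zeta)^{1/2}. \tag{A.12}$$

For $n\ge n_0$, the exceptional probabilities in Steps 1–3 total at most $2\alpha/M^2+e^{-\ell}+n^{-3}\le4\alpha/M^2$.

*Step 4: the first crossing has the correct sign.* Suppose that

$$G>c_4\{\eta_jR_k+(R_k\zeta)^{1/2}\} \tag{A.13}$$

for a sufficiently large constant $c_4$. As $\pi^*$ is nondecreasing, Lemma 1 and (A.11) give $A(t)\ge c_2nf(t)G/4$ at every finite grid point. Since $A(-\infty)=0$, Step 2 gives $A(t)\ge-w$ for all $t\le\tau$. By (A.10), $U(t)\ge-\Gamma(t)$ for all $t\le\tau$.

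By (A.12) and (A.13), $A(\tau)>2\Gamma(\tau)$, and so $U(\tau)>\Gamma(\tau)$. The first crossing is therefore upward, and $j$ beats $k$.

Thus, if $k$ beats $j$, then (A.13) fails. Choose $c_0$ and $n_0$ so that $c_4(c_0+n_0^{-1/3})\le1/4$. There are two cases.

If $c_4\eta_j\le1/2$, the failure of (A.13) gives $R_k\le4R_j+4c_4^2\zeta$. Substituting this on the right of (A.13) gives (A.8).

If $c_4\eta_j>1/2$, then $\kappa R_j^{1/2}\ge1/(4c_4)$. Hence $R_k\le B^2\le(4c_4\kappa B)^2R_j\lesssim\eta_jR_j$, and (A.8) holds again. ∎

To finish the proof of Theorem 1, take a union bound over pairs. With probability at least $1-2\alpha$, (A.8) holds whenever $k$ beats $j$; it is trivial when $R_k\le R_j$.

Let $R_{j^*}=R$ and suppose that $\hat\jmath\ne j^*$. Either $\hat\jmath$ beats $j^*$, or it beats some $k$ that beats $j^*$. Otherwise $j^*$ would beat $\hat\jmath$ and everyone whom $\hat\jmath$ beats, and would have more wins (Landau, 1953).

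In the first case (A.8) is (4). In the second, $\eta_{j^*}\lesssim1$ gives $R_k\lesssim R+\zeta$, and we apply (A.8) a second time. If $\zeta\le R$, then $R_k\lesssim R$, so the second increment is at most a constant times the bound on the first. If $\zeta>R$, both increments are $\lesssim\zeta$. This proves (4). ∎

## Appendix 3

### Proof of Theorem 2

Here $\ell\asymp\log M+\log\log n$. For fixed $\tau$, (5) gives $\zeta(\tau)/R\to0$, and $nF(\tau)\ge L\ell$ for large $n$. It also gives $\limsup_n\pi^*(\tau)\to0$ as $\tau\to-\infty$. In cases (i) and (ii), $\nu R^{1/2}\to0$. These cases follow on dividing (4) by $R$, letting $n\to\infty$, and then letting $\tau\to-\infty$.

For case (iii), we may take $F=\Phi$, with density $\varphi$. Put $x_n=2(\log n)^{1/2}$ and $\kappa'=\varphi(x_n)/\Phi(-x_n)$, so that $x_n\le\kappa'\le x_n+1$. Below $-x_n$, replace the density by $\varphi(x_n)\exp\{\kappa'(t+x_n)\}$, which has the same mass. This changes the law of the sample by at most $n\Phi(-x_n)\le1/n$ in total variation. We work with the new density $f$.

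Let $\kappa=3(\log n)^{1/2}$. For large $n$, $(\log f)'$ is at most $\kappa$ everywhere, nonnegative on $(-\infty,0]$, and at least $-1$ on $[0,1]$. So V1 holds with $t_0=0$. Moreover, the hazard $\Lambda'$ satisfies

$$0\le(\log\Lambda')'=(\log f)'+\Lambda'\le\kappa .$$

Lemma 2 applies with $B=1/\kappa$ to pairs whose model errors are at most $\kappa^{-2}$, and its constants do not depend on $n$. Let $0<\varsigma<1$. Since $\kappa^2R\to0$, we can fix $\tau$ so negative that, for large $n$, the bound in (A.8) is at most $\varsigma R_j$ whenever $R_j\le2R$.

It suffices to show that, with probability tending to one, every $j$ with $R_j\le2R$ beats every $k$ with $R_k>\kappa^{-2}$. The two-step argument at the end of Appendix 2 then gives $R_{\hat\jmath}\le(1+\varsigma)^2R$.

For such a pair, $\rho\ge1/(3\kappa)$ for large $n$. Since $E\delta_+=E\delta_-\gtrsim\rho$, the Paley–Zygmund inequality gives $\mathrm{pr}(\pm\delta\ge c/\kappa)\ge c$ for some $c\in(0,1)$ depending only on $K$. By (5) and the boundedness of $\rho$, we may also take $\tau$ so negative that $\mathrm{pr}(e_1<\tau)\le c/2$.

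Except with probability $2\alpha/M^2+O(n^{-3})$, the bound (A.10) and the following statements hold:

- each set $\mathcal L_\pm=\{l:\pm\delta_l\ge c/\kappa,\ e_l\ge\tau\}$ has at least $cn/4$ members;
- the sample range $z$ of $u_j$ is $O\{(R\log n)^{1/2}\}=o(1/\kappa)$;
- $w=O\{(\log n)^{1/2}\}$.

Let $t\le\tau$, and put $h_i=\Lambda'(t\wedge e_i-\delta_i)$. Since $v=2\delta-2u_j$, the term $a_{il}(t)$ can be negative only if $|\delta_i-\delta_l|\le z$. In that case

$$a_{il}(t)\ge-2z^2e^{\kappa z}h_i .$$

Now take $l\in\mathcal L_-$ if $\delta_i\ge0$, and $l\in\mathcal L_+$ otherwise. Then $s_{il}=t\wedge e_i$ and $|\delta_i-\delta_l|\ge c/\kappa$. For large $n$ this gives

$$a_{il}(t)\ge e^{-1}(c/\kappa)^2h_i .$$

Summing over $i$ and $l$, we find $A(t)\gtrsim\kappa^{-2}\sum_ih_i\ge0$. By (A.10), there is no downward crossing by time $\tau$.

At $t=\tau$, each $i\in\mathcal L_-$ has $h_i\ge\Lambda'(\tau)$. So $A(\tau)$ is at least of order $n/\log n$, whereas

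$$\Gamma(\tau)\le3w\{(n\ell)^{1/2}+\ell\}=O(n^{1/2}\log n).$$

Hence there is an upward crossing, and $j$ beats $k$. A union bound over pairs completes the proof. ∎

## Appendix 4

### Proof of Theorem 3

Write $\Psi=\Psi(\ell)$ and $g(t)=\{\ell/(n\bar Re^t)\}^{1/2}$.

To prove part (i), choose $t\le-2$ with $\max\{\bar\pi(t),g(t)\}\le2\Psi$, and put $\tau=t-2$. Then $\pi^*(\tau)=\pi(t)\le2\Psi$. Since $f(\tau)\le F(\tau)$,

$$\frac{\ell}{nF(\tau)}\le\zeta(\tau)\le\frac{4\ell}{ne^\tau}\le16e^2\bar R\Psi^2 .$$

So Theorem 1 applies when $\Psi$ is small. Also $\Psi\ge\bar R^{1/2}+(n\bar R)^{-1/2}\ge n^{-1/3}$. Each term in (4) is therefore at most a constant times $\bar R\Psi$.

To prove part (ii), we give two constructions on a common design.

*The design.* Let $V$ and $V'$ be independent uniform signs, and let $J$ be independent of them and uniform on $\{1,\ldots,n^2\}$. Let $X$ be the indicator vector of the cell $(V,V',J)$. Every function of the cell is then linear in $X$. For $\omega\in\{-1,1\}^{n^2}$, put $W=V'\omega_J$. For each $\omega$, the pair $(V,W)$ is uniform on four points.

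Take standard Laplace errors and $r=(\bar R/2)^{1/2}$. The candidates are the functions $rV$ and $-rV$, repeated if $M>2$. The regression function $\mu=\beta_0^TX$ will depend only on $(V,W)$ and will satisfy $|\mu|<1/2$. Thus V2(b) holds with $K=2$ and $B=1$. Follow-up ends at $C=-1$ at the latest. Given $X$, the variable $e^Y$ has constant density $e^{-\mu}/2$ on $(0,e^{-1}]$.

Each construction has two hypotheses, labelled $+$ and $-$, with opposite best candidates. Let $P_\pm$ be the corresponding laws of $(V,Z,\Delta)$; they do not depend on $\omega$.

Draw $\omega$ uniformly. The labels $J_1,\ldots,J_n$ are distinct with probability at least $1/2$. Given distinct labels and the signs $V_i'$, the $W_i$ are independent uniform signs, independent of the $V_i$. The rest of the sample then has law $P_\pm^n$. By F4, every rule selects the worse candidate with probability at least

$$\tfrac18\exp\{-n\,\mathrm{KL}(P_+,P_-)\} \tag{A.14}$$

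under one of the hypotheses and for some $\omega$.

*First construction: bounded follow-up.* Let $C=-1$ and $s=\frac12\log\cosh r$. Under hypothesis $\pm$, put

$$\mu=\pm sV+rW\,I(\pm V=1).$$

Then $\pi(t)=0$ for $t\le-2$. After averaging over $W$, the density of $e^Y$ on $(0,e^{-1}]$ is $\frac12e^{-s}\cosh r=\frac12e^s$ for both values of $V$. Hence $P_+=P_-$.

The two model errors are $(r\mp s)^2+r^2/2$. The smaller lies in $[\bar R/2,\bar R]$, and their difference is $4rs\ge r^3/2\ge\bar R^{3/2}/16$.

*Second construction: early censoring.* Let $\Psi_1$ be the smaller of one and the infimum in (6). If $g(-2)\ge\Psi_1/2$, take $t=-2$. Otherwise take $t<-2$ with $g(t)=\Psi_1/2$; the definition of $\Psi_1$ then forces $\bar\pi(t)\ge\Psi_1$. In both cases,

$$n\bar Re^t\Psi_1^2\le4\ell. \tag{A.15}$$

Set

$$p=\Psi_1/4,\qquad s=\Psi_1r/32,\qquad x_0=e^{t+1/2}<\tfrac14,\qquad m=\tfrac12\cosh r .$$

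Under hypothesis $\pm$, put $\sigma=\pm sV$ and $\mu=\sigma+rW$. Given $X$, let $C=t+1/2$ with probability $p_\sigma+z_\sigma W$, and let $C=-1$ otherwise, where

$$p_\sigma=p+\frac{mx_0(e^{-\sigma}-1)}{1-mx_0},\qquad z_\sigma=(1-p_\sigma)(e^\sigma-1)\coth r .$$

We have $|p_\sigma-p|\le2x_0s\le p/2$ and $|z_\sigma|\le4s/r=p/2$. The censoring probabilities therefore lie in $[0,2p]$. Moreover, $\pi(y)=0$ for $y\le t$, and $\pi(y)\le2p\le\bar\pi(y)$ for $t<y\le-2$.

The two model errors are $(r\mp s)^2+r^2$. The smaller lies in $[\bar R/2,\bar R]$, so these problems belong to $\mathcal P(\bar\pi,\bar R)$. The difference of the model errors is $4rs=\Psi_1\bar R/16$.

Given $V$, average over $W$. By the choice of $z_\sigma$,

$$E\{\tfrac12e^{-\sigma-rW}(1-p_\sigma-z_\sigma W)\mid V\}=\tfrac12e^{-\sigma}\{(1-p_\sigma)\cosh r+z_\sigma\sinh r\}=(1-p_\sigma)m .$$

The conditional law of $(e^Z,\Delta)$ therefore has four parts:

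- failures on $(0,x_0]$, with density $me^{-\sigma}$;
- failures on $(x_0,e^{-1}]$, with density $(1-p_\sigma)m$;
- censoring at $e^{-1}$, with mass $(1-p_\sigma)(1-m/e)$;
- censoring at $x_0$, with the remaining mass, which equals $p(1-mx_0)$ by the choice of $p_\sigma$.

Thus the likelihood ratio of $\sigma$ against $-\sigma$ is $e^{-2\sigma}$ on the first part, whose probability is at most $x_0$. It is one on the last part, and within $8x_0s$ of one on the other two. It follows that

$$\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le x_0(3s)^2+(8x_0s)^2\le25x_0s^2 .$$

By (A.15), $n\,\mathrm{KL}(P_+,P_-)\le50e^{1/2}\ell/1024<\ell/8$.

Apply (A.14) to the construction with the larger difference of model errors. That difference is at least

$$\bar R\max(\bar R^{1/2},\Psi_1)/16\ge\bar R\min(\Psi,1)/32 .$$

This proves part (ii). ∎

## Appendix 5

### Proof of Proposition 1

The assertion about the first-crossing rule follows from Theorem 2(i).

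For the Gehan loss, let $b$ be either candidate. Let $U_s$ be the statistic (2), computed with $v=b^TX$ and the residuals $e_i(sb)$. Then $L_G(b)-L_G(0)=-\int_0^1U_s(\infty)\,ds$.

Formula (A.3) holds with $\delta=-sv$. The function $\phi$ is antisymmetric in its last two arguments, and the function $\psi$ in (A.4) is continuous for Laplace errors. Hence

$$E\{L_G(b)-L_G(0)\}=\frac{n-1}4\Big[E\{(v_1-v_2)^2\psi(C_1\wedge C_2;0,0)\}+o(r^2)\Big].$$

For $b_1$, the two subjects are at opposite points $(\pm1,0)$ with probability $1/8$, and $\psi(0;0,0)\ge1/4$. The expectation on the right is therefore at least $r^2/8$.

For $b_2$, the event $v_1\ne v_2$ implies $C_1\wedge C_2=-\log(9N)$. There $\psi\le1/(9N)$, by (A.5). Since $E(v_1-v_2)^2=Nr^2$, the expectation is at most $r^2/9$.

Thus $E\{L_G(b_1)-L_G(b_2)\}$ is positive and of order $nr^2$. By F2, the fluctuation is $O_p(n^{1/2}r)=o_p(nr^2)$. ∎
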